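# Safety and KKT Convergence of RMPflow with Gated, Damped Barrier Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the stability theorem of RMPflow (Cheng et al., 2018) to obstacles represented by singular velocity-dependent metrics, with no repulsive potential. In this setting LaSalle's principle does not apply, and the conclusion of that theorem can fail. Our barrier metrics behave like $x^{-a}|\dot x|^{p-2}$ while the distance $x$ decreases and vanish otherwise, with $a\ge p>3$ and damping proportional to the metric. We assume that the other tasks together have positive definite inertia and damping and compact energy sublevel sets, and that the constraints satisfy the Mangasarian–Fromovitz condition. Without any convexity, we prove that every trajectory is collision-free and converges to the set of Karush–Kuhn–Tucker (KKT) points of the task potential. If the potential and constraints are analytic and $a<2p-2$, every trajectory has finite length. If all KKT points are nondegenerate, almost every trajectory converges to a strict local minimizer. Counterexamples show that the main theorem fails if $a<p$, if the proportional damping is dropped, or if the barrier metric is independent of velocity.

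## 1 Introduction

This paper establishes stability guarantees for motion policies that avoid obstacles without a repulsive potential. RMPflow, due to Cheng et al. [1], combines subtask policies using metrics that may depend on velocity. Its leading example is a collision metric that blows up at an obstacle and switches off when the robot retreats. Its stability result [1, Theorem 2] asserts convergence to the critical points of the total potential.

That result rests on LaSalle's principle, which needs trajectories to remain in a compact part of the free state space. A repulsive potential can supply this compactness, but it changes the function being minimized, so it can displace the goal or block a passage. Without such a potential, the robot may approach the set where its equations of motion are singular, and the asserted convergence can fail (Section 5.1).

Later analyses of RMPflow use the same type of Lyapunov argument [2–4]. Pullback bundle dynamical systems encode constraints by metrics [5]. These constraints can be violated, and a recent extension enforces them with a quadratic program [6]. In another line of work, optimization fabrics seek constrained minima on a manifold with smooth boundary, taking boundary-conformance conditions on the system as hypotheses [7]. Their successors use a contact model [8] or treat the unconstrained case [9].

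We analyze the singular system directly, for a class of barriers that contains the gated metric $x^{-4}\min(\dot x,0)^2$ of [1]. The algorithm is unchanged, but each barrier receives damping proportional to its metric. Under definiteness and compactness conditions on the other tasks, and a standard constraint qualification, we prove safety and convergence to the KKT set of the original task potential. Any number of constraints may be active together, with linearly dependent gradients. The main idea is that a gated barrier stores a nonnegative momentum, from which Lagrange multipliers can be built along the trajectory.

We also prove finite length for analytic data in a range of exponents that includes this metric, and almost-everywhere convergence to local minimizers for nondegenerate problems. Finally, we show that a velocity-independent barrier can have non-KKT limit points.

## 2 Motion Generation under Constraints

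Let the configuration space $\mathcal C\subset\mathbb R^d$ be open. Static obstacles and joint limits are described by functions $h_1,\dots,h_k:\mathcal C\to\mathbb R$, where $k\ge0$. Put
$$\mathcal F=\{q\in\mathcal C: h_i(q)>0\ \forall i\},\qquad \bar{\mathcal F}=\{q\in\mathcal C: h_i(q)\ge0\ \forall i\}.$$
We seek a policy that keeps the robot in $\mathcal F$ and minimizes a potential $\Phi$ over $\bar{\mathcal F}$.

Constraint $i$ is *active* at $q$ if $h_i(q)=0$. A point $q\in\bar{\mathcal F}$ is a *KKT point* if there are multipliers $\mu_i$ with
$$\nabla\Phi(q)=\sum_i\mu_i\nabla h_i(q),\qquad \mu_i\ge0,\qquad \mu_ih_i(q)=0. \tag{1}$$
It is *regular* if the active gradients are linearly independent and their multipliers are positive. Its *reduced Hessian* is then the restriction of $\nabla^2(\Phi-\sum_i\mu_ih_i)$ to the orthogonal complement of the active gradients. A regular KKT point is *nondegenerate* if this form is nonsingular, and a *strict saddle* if the form has a negative eigenvalue.

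*Notation.* We write $v=\dot q$ and $x_i=h_i(q)$. The approach speed is $s_i=\max(-\dot x_i,0)$. We omit the index when discussing one constraint. The expression $\partial_xG[e]$ denotes the derivative of $G$ with respect to $x$ in direction $e$.

## 3 RMPflow with Barrier Leaves

### 3.1 Geometric Dynamical Systems (GDSs)

A GDS [1] has a metric $G(x,\dot x)$ and a damping matrix $B(x,\dot x)$, both symmetric positive semidefinite, and a potential $\phi(x)$. Its equation is $M\ddot x+\xi+B\dot x+\nabla\phi=0$, where
$$Me=Ge+\tfrac12\partial_{\dot x}G[e]\,\dot x,\qquad \xi=\partial_xG[\dot x]\,\dot x-\tfrac12\nabla_x(\dot x^\top G\dot x).$$
Direct differentiation, as in [1, Proposition 1], shows that along any $C^2$ curve
$$\tfrac{d}{dt}\big(\tfrac12\dot x^\top G\dot x\big)=\dot x^\top(M\ddot x+\xi). \tag{2}$$

RMPflow places a GDS at each leaf of a tree of task maps. If $J$ is the Jacobian of the map from the root to a leaf, then $\ddot x=J\ddot q+\dot Jv$. The root policy solves
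$$\sum_{\text{leaves}}J^\top(M\ddot x+\xi+B\dot x+\nabla\phi)=0.$$

Call a leaf *ordinary* if its data are defined over all of $\mathcal C$. The ordinary leaves together contribute $M_0\ddot q+\eta_0+B_0v+\nabla\Phi$. Here $M_0=\sum J^\top MJ$, $B_0=\sum J^\top BJ$, and $\eta_0=O(|v|^2)$ on compact sets. Their kinetic energy is $K_0=\frac12v^\top G_0v$, with $G_0=\sum J^\top GJ$. The definitions give $M_0(q,0)=G_0(q,0)$ and $\partial_vK_0=v^\top M_0$.

### 3.2 Barrier Leaves

Let $a>0$ and $p>3$. A *barrier leaf of type $(a,p)$* is a GDS on $x>0$ with zero potential, metric
$$g(x,\dot x)=w(x)u(\dot x),\qquad w=x^{-a}\hat w(x),\qquad u=s^{p-2}\hat u(\dot x), \tag{3}$$
and damping $\beta g$ for a constant $\beta>0$. We require
$$\hat w,\hat u\in C^2(\mathbb R),\qquad \hat w\ge0,\qquad \hat w(0)>0,\qquad \hat u>0,\qquad \dot x\,u'(\dot x)\ge0.$$
The last condition comes from [1], and $p>3$ makes $g$ continuously differentiable. We call $u$ the *gate*, since it vanishes for $\dot x\ge0$.

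The inertia of the leaf is $wn$, where
$$n=u+\tfrac12\dot xu'=s^{p-2}\hat n,\qquad \hat n=\tfrac p2\hat u+\tfrac12\dot x\hat u'.$$
Note that $\hat n\ge\hat u>0$ for $\dot x\le0$. With one barrier leaf attached to each $h_i$, the root equation is
$$M_0\ddot q+\eta_0+B_0v+\nabla\Phi+\sum_{i=1}^k\varphi_i\nabla h_i=0,\qquad \varphi=wn\ddot x+\tfrac12w'us^2-\beta wus. \tag{4}$$

### 3.3 Example RMPs

The planar example of [1] uses $w=x^{-4}$ and $u=\epsilon+\min(\dot x,0)\dot x$ with $\epsilon\ge0$. For $\epsilon=0$ this metric has type $(4,4)$. The Gaussian gate $1-e^{-s^2/2\sigma^2}$ from the appendix of [1] also has $p=4$. A compactly supported $\hat w$ gives the barrier a finite range. Constant dampers and smooth potentials on a distance space can be added as ordinary leaves.

## 4 Theoretical Analysis

We prove three properties of (4).

1. **Stability:** Under the setup below, all trajectories are safe and approach the KKT set.
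2. **Convergence:** For analytic data and $a_i<2p_i-2$, each trajectory has a single limit.
3. **Optimality:** Almost no trajectory converges to a strict saddle.

*Setup.* Task maps, including the $h_i$, are $C^3$, and $\Phi$ is $C^2$. The ordinary metrics and $M_0,\eta_0,B_0$ are $C^1$. We assume:

- **(A1)** $M_0+M_0^\top\succ0$ and $B_0\succ0$ on $\bar{\mathcal F}\times\mathbb R^d$.
- **(A2)** The sublevel sets of $K_0+\Phi$ in $\bar{\mathcal F}\times\mathbb R^d$ are compact.
- **(A3)** At each $q\in\bar{\mathcal F}$, some vector $e$ satisfies $e\cdot\nabla h_i(q)>0$ for all active $i$.
- **(A4)** Every barrier leaf has $a_i\ge p_i$.

The sets in (A2) may touch the obstacles. Condition (A3) is the Mangasarian–Fromovitz constraint qualification. By (A1), the root inertia $M_0+\sum_iw_in_i\nabla h_i\nabla h_i^\top$ is invertible, so (4) defines a $C^1$ vector field on $\mathcal F\times\mathbb R^d$. We put
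$$\kappa_i=\frac{a_i}{p_i-1}>1.$$
Proofs appear in the appendices.

### 4.1 Stability

Theorem 2 of [1] considers leaf metrics of the form $R(x)+L(x)^\top\operatorname{diag}(d_j(x,\dot y_j))L(x)$, where $\dot y=L\dot x$, $R\succeq0$, $d_j\ge0$ and $\dot y_j\partial_{\dot y_j}d_j\ge0$. For a positive definite root metric and damping, it shows that the root inertia is positive definite and asserts convergence to $\mathcal C_\infty=\{(q,0):\nabla\Phi(q)=0\}$. Our main result is the following extension.

**Theorem 1.** *Assume (A1)–(A4). From every initial state in $\mathcal F\times\mathbb R^d$, the solution of (4) exists for all $t\ge0$ and satisfies*
$$h_i(q(t))\ge c\,(1+t)^{-1/(\kappa_i-1)}\qquad(1\le i\le k), \tag{5}$$
*where $c>0$ depends on the solution. The state converges to the set*
$$\mathcal C_{\rm KKT}=\{(q,0): q\text{ is a KKT point}\}.$$

For $k=0$ we have $\mathcal C_{\rm KKT}=\mathcal C_\infty$, and the hypotheses of [1] imply (A1). We therefore recover its convergence statement, with the compactness assumption made explicit. This case includes repulsive potentials that blow up at obstacles, by taking $\mathcal C$ to be the free space.

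The new content is the case $k>0$, in which the limit may lie on the singular boundary. Inside $\mathcal F$, KKT points are exactly the critical points of $\Phi$, so the barriers do not move the goal. For type $(4,4)$, the clearance bound is $c(1+t)^{-3}$.

### 4.2 Convergence

Convergence to a set still allows the robot to drift forever along an obstacle. The next result excludes this, even for degenerate or non-isolated KKT points.

**Theorem 2.** *Assume (A1)–(A4). Suppose that $\Phi$ and all $h_i$ are real analytic and that $a_i<2p_i-2$ for all $i$. Then every solution has $\int_0^\infty|\dot q|\,dt<\infty$ and converges to a KKT point $q^*$. Moreover, $|q(t)-q^*|=O(t^{-\varrho})$ for some $\varrho>0$ depending on the solution.*

Type $(4,4)$ lies in this range. The metrics need not be analytic.

### 4.3 Optimality

**Theorem 3.** *Assume (A1)–(A4).*

1. *Suppose $q(t)$ converges to a regular KKT point with multipliers $\mu^*$. For each active $i$, the damping force $\beta_ig_i|\dot x_i|$ converges to $\mu_i^*$, and $t^{1/(\kappa_i-1)}h_i(q(t))$ has a finite positive limit.*
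2. *The initial states from which $q(t)$ converges to a strict saddle form a Lebesgue null set.*
3. *If all KKT points are nondegenerate, every solution converges. For almost every initial state, the limit is a strict local minimizer of $\Phi$ on $\bar{\mathcal F}$.*

Part 1 shows that the exponent in (5) is exact.

### 4.4 Related Approaches

The use of unbounded metrics to keep a robot out of a region is well established [1, 5, 7, 10], and the aim of reaching constrained minima in this way appears in [7]. Here the behavior at the boundary is derived from explicit conditions on the leaves, including at corners. Dissipative avoidance feedback [11] uses a damping term in place of a repulsive potential for a double integrator. In (4) the inertia is singular as well.

In optimization, the closest analogue of the gate is the scaling of Coleman and Li [13], which uses the distance to a bound only when the descent direction points toward it. Velocity-independent barriers resemble Hessian Riemannian flows [14], and the related mirror methods are known to have spurious stationary points on the boundary [15]. Safe gradient flows [17, 18] enforce constraints through a quadratic program, whereas (4) needs one linear solve.

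Once the multiplier estimates of Appendix A are available, Theorem 2 follows the Łojasiewicz method for damped systems [19, 20]. Theorem 3 combines the center-stable manifold argument for saddle avoidance [21, 22] with a change of variables in the spirit of McGehee [23].

## 5 Examples

### 5.1 Counterexamples

Each example has one ordinary leaf with $G_0=B_0=I$ and the single constraint $h(q)=q_1$. Conditions (A1)–(A3) hold in all of them.

**1D examples.** We first test the exponent and the damping.

**Proposition 1.** *Let $d=1$ and $g=x^{-a}s^{p-2}$ with $p>3$.*

1. *Let $0<a<p$, $\beta=1$ and $\Phi=\frac12(x+1)^2$. A nonempty open set of initial states collides in finite time.*
2. *Let $a=p$ and $\Phi=\frac12(x-1)^2$. Replace the barrier damping by $0$, or by $x^\varepsilon g$ for any $\varepsilon>0$. From a nonempty open set of initial states, the solution is global and converges to the non-KKT point $0$.*

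In part 2, the robot creeps toward the wall forever while its goal lies behind it. On the configuration space $(0,\infty)$, this system satisfies all the stated hypotheses of [1, Theorem 2].

**3D example.** We next remove the gate and keep the proportional damping.

**Proposition 2.** *Let $d=3$ and $a\ge2$, and give the constraint leaf the metric and damping $x^{-a}$. There is a $C^\infty$ potential, equal to $|q|^2$ outside a compact set, for which a bounded collision-free solution has a non-KKT limit point.*

### 5.2 Reaching among Spheres

**Corollary 1.** *Let $d\ge2$ and $h_i=|q-c_i|-R_i$, where the closed balls are disjoint and $\mathcal C$ is $\mathbb R^d$ without their centers. Let $\Phi=\frac12|q-q_g|^2$ with $q_g\in\mathcal F$. Under (A1), (A2) and (A4), every solution is collision-free and almost every solution converges to $q_g$.*

Other controllers also solve this navigation problem [11, 12]. The corollary shows that RMPflow does so with the unmodified attractor potential and any gains $\beta_i>0$.

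## 6 Conclusion

Under (A1)–(A4), RMPflow with gated, proportionally damped barriers is safe and converges to the KKT set of its task potential. The results concern continuous time and static constraints. Clearance tends to zero when the limit is on the boundary, so any desired margin must be included in $h_i$. We leave open whether Theorem 2 remains true for $a_i\ge2p_i-2$.

# Appendices

## A Proof of Theorem 1

Fix a maximal solution. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the solution but not on time. Differential relations hold almost everywhere.

Choose $\bar x\in(0,1]$ such that every $\hat w_i$ is positive on $[0,\bar x]$. At a given time, a barrier leaf is *near* if $x\le\bar x$ and *far* otherwise. Near leaves satisfy $w\asymp x^{-a}$ and $|w'|\lesssim w/x$.

### A.1 Energy

Put $K_i=\frac12g_i\dot x_i^2$, $K=K_0+\sum_{i\ge1}K_i$ and $V=K+\Phi$.

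**Lemma 1.** *The solution is global and stays in a compact subset of $\bar{\mathcal F}\times\mathbb R^d$. Moreover,*
$$\dot V\le-cK,\qquad |v|^2\lesssim K,\qquad s_i\lesssim x_iK^{1/p_i},\qquad K(t)\to0.$$

*Proof.* By (2) and (4),
$$\dot V=-v^\top B_0v-2\sum_{i\ge1}\beta_iK_i.$$
Hence $K_0+\Phi\le V(0)$, and (A2) gives the compact set. In particular $K$ is bounded, $K_i\asymp w_is_i^{p_i}$, and $w,w'$ are bounded for far leaves. By (A1),
$$K_0(q,v)=\int_0^1\tau\,v^\top M_0(q,\tau v)v\,d\tau\asymp|v|^2.$$
The first two estimates follow.

For a near leaf, (A4) gives $K\gtrsim x^{-a}s^p\ge(s/x)^p$. For a far leaf, $s/x\lesssim|v|\lesssim K^{1/p}$. This proves the third estimate, which implies $x_i(t)\ge x_i(0)e^{-Ct}$. On bounded time intervals the state therefore stays in a compact subset of $\mathcal F\times\mathbb R^d$, so the solution is global.

Finally, $V$ has a finite limit $V_\infty$, and $K$ is integrable. Since $\Phi(q(t))$ is Lipschitz, $K=V-\Phi$ is uniformly continuous. Thus $K\to0$. ∎

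### A.2 Barrier Momenta

Define the momentum of a barrier leaf by
$$\pi=w(x)P(s),\qquad P(s)=\int_0^sn(-\tau)\,d\tau\asymp s^{p-1}.$$
It is nonnegative. Because $n$ vanishes for $\dot x\ge0$, it is $C^1$ in time, with
$$\dot\pi=-wn\ddot x-w'sP. \tag{6}$$
Consequently $\varphi=-\dot\pi-\beta wus-w's(P-\frac12us)$.

The ratio $us/P$ extends to a positive continuous function of $s\ge0$, with value $2(p-1)/p$ at zero. Set
$$\gamma=\beta\frac{us}{P}+\mathbf 1_{\{x\le\bar x\}}\frac{w's}{w}\Big(1-\frac{us}{2P}\Big).$$
The second term is $O(K^{1/p})$ by Lemma 1. Hence $\gamma_i$ is bounded and
$$\gamma_i(t)\to\gamma_i^*:=2\beta_i(p_i-1)/p_i>0.$$
Fix $\delta>0$ and $T$ such that $\gamma_i\ge\delta$ for all $i$ and all $t\ge T$.

For near leaves $\varphi=-\dot\pi-\gamma\pi$. For far leaves this holds up to $O(s^p)$. Therefore (4) becomes
$$M_0\ddot q+\nabla\Phi-\sum_i\lambda_i\nabla h_i=O(|v|),\qquad \lambda_i:=\dot\pi_i+\gamma_i\pi_i. \tag{7}$$
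The energy alone bounds neither $\pi_i$ nor $\ddot q$. We estimate them together.

**Lemma 2.** *The momenta are bounded, and $\sup_{t\ge0}\int_t^{t+1}|\ddot q|^2<\infty$.*

*Proof.* Let $\Omega$ be the compact closure of the path $q(t)$. By (A3) and a partition of unity, there is a smooth vector field $X$ with $X\cdot\nabla h_i\ge2$ on $\Omega\cap\{h_i=0\}$ for every $i$. By compactness, $X\cdot\nabla h_i\ge1$ on $\Omega\cap\{h_i\le\underline x\}$ for some $\underline x>0$. The momentum $\pi_i$ is bounded at times when $x_i\ge\underline x$.

Put $\Pi=\sum_i\pi_i$. For a large constant $C_0$, the function
$$Z=C_0+\sum_i\pi_i\,X\cdot\nabla h_i$$
thus satisfies $1+\Pi\le Z\lesssim1+\Pi$. Taking the inner product of (7) with $X$ gives
$$\dot Z=\sum_i(\lambda_i-\gamma_i\pi_i)X\cdot\nabla h_i+O(\Pi|v|)\le-\delta\Pi+C(1+|\ddot q|+\Pi|v|).$$
Since $v\to0$, Young's inequality yields, for large $t$,
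$$\tfrac d{dt}Z^2\le-cZ^2+C(1+|\ddot q|^2). \tag{8}$$

Next, (6) gives
$$\lambda\ddot x=-wn\ddot x^2+(\gamma\pi-w'sP)\ddot x.$$
This vanishes when $s=0$. For a near leaf with $s>0$, the coefficient in parentheses is $O(\pi)$. Completing the square bounds the expression above by $C\pi^2/(wn)\lesssim ws^p\lesssim1$. For a far leaf, that coefficient is bounded. In all cases,
$$\lambda_i\ddot x_i\le C(1+|\ddot q|).$$

Put $Q_i=v^\top\nabla^2h_i\,v=\ddot x_i-\nabla h_i\cdot\ddot q$ and $S=\sum_i\pi_iQ_i$. The inner product of (7) with $\ddot q$ now gives
$$c|\ddot q|^2+\sum_i\lambda_iQ_i\le C(1+|\ddot q|).$$
Because $h_i\in C^3$,
$$\sum_i\lambda_iQ_i=\dot S+\sum_i\pi_i(\gamma_iQ_i-\dot Q_i)=\dot S+O\big(Z|v|(1+|\ddot q|)\big).$$
Another use of Young's inequality yields
$$\dot S\le-c|\ddot q|^2+C+CZ^2|v|^2. \tag{9}$$

Let $Y=Z^2+C_1S$, with $C_1$ a sufficiently large constant. Since $|S|\lesssim Z|v|^2$ and $v\to0$, eventually $\frac12Z^2\le Y\le2Z^2$. Combining (8) and (9), we obtain for large $t$
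$$\dot Y\le-cY-|\ddot q|^2+C.$$
Thus $Y$, and hence $\Pi$, is bounded. Integration over $[t,t+1]$ gives the second claim. ∎

### A.3 Multipliers

For $t\ge T$, define $\nu_i$ and $D$ by
$$\dot\nu_i=-\delta\nu_i+(\gamma_i-\delta)\pi_i,\quad\nu_i(T)=0,\qquad \dot D=-\tfrac\delta2D+K,\quad D(T)=1.$$
Set $\mu_i=\delta(\pi_i+\nu_i)$. Both $\nu_i$ and $\mu_i$ are nonnegative and bounded, and
$$\dot\mu_i=\delta(\lambda_i-\mu_i). \tag{10}$$
Also $D>0$, and $H:=K+D\to0$. We measure the failure of (1) by
$$r=\nabla\Phi-\sum_i\mu_i\nabla h_i,\qquad \Gamma=\sum_i\mu_ix_i.$$
Let $\alpha=\min_i1/\kappa_i$, with $\alpha=1$ if $k=0$.

**Lemma 3.** *For $t\ge T$, we have $|r|^2\lesssim H$ and $\Gamma\lesssim H^\alpha$.*

*Proof.* Write $(\mathcal Lf)(t)=\int_T^te^{-\delta(t-\tau)}f(\tau)\,d\tau$. The equation for $D$ gives $D(\tau)\le e^{\delta(t-\tau)/2}D(t)$ for $T\le\tau\le t$, and
$$e^{-\delta(t-T)/2}\le D,\qquad \mathcal LK\le D,\qquad \mathcal LD\le2D/\delta.$$
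Hölder's inequality gives $\mathcal L(K^\alpha)\lesssim D^\alpha$. Lemma 2 gives $\mathcal L\big((1+|\ddot q|)^2\big)\lesssim1$.

*Stationarity.* By (7) and (10),
$$\dot r=-\delta r-\delta M_0(q,v)\ddot q+O(|v|).$$
Put $\tilde r=r+\delta M_0(q,0)v$. Since $M_0(q,v)-M_0(q,0)=O(|v|)$,
$$\dot{\tilde r}=-\delta\tilde r+O\big(|v|(1+|\ddot q|)\big).$$
Variation of constants and the Cauchy–Schwarz inequality give
$$|\tilde r|\lesssim e^{-\delta(t-T)}+(\mathcal LK)^{1/2}\lesssim D^{1/2}.$$
Hence $|r|^2\lesssim H$.

*Complementarity.* We first note that
$$\pi_ix_i\lesssim K^\alpha. \tag{11}$$
For a near leaf, boundedness of $\pi$ and $a\ge p$ give $(\pi x)^a\lesssim\pi^px^a\asymp K_i^{p-1}$. For a far leaf, $\pi x\lesssim w^{1/p}(ws^p)^{(p-1)/p}\lesssim K^{(p-1)/p}$. Both bounds imply (11), because $K$ is bounded.

Let $W=\delta\sum_i\nu_ix_i\ge0$, so that $\Gamma=W+\delta\sum_i\pi_ix_i$. Using $\delta\nu_i=\mu_i-\delta\pi_i$, we compute
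$$\dot W=-\delta W+\delta\sum_i(\gamma_i-\delta)\pi_ix_i+(\nabla\Phi-r)\cdot v+\delta\sum_i\pi_is_i.$$
Here $\pi_is_i\lesssim K$, $|r\cdot v|\lesssim H$, and $\nabla\Phi\cdot v=\dot V-\dot K\le-\dot K$. Therefore
$$\tfrac d{dt}(W+K)\le-\delta(W+K)+C(K^\alpha+D).$$
The bounds on $\mathcal L$ give $W+K\lesssim D^\alpha$. Together with (11), this proves $\Gamma\lesssim H^\alpha$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 3, $v$, $r$ and $\Gamma$ tend to zero. The curve $(q(t),\mu(t))$ has compact closure in $\bar{\mathcal F}\times[0,\infty)^k$, and each of its limit points satisfies (1). Thus the state converges to $\mathcal C_{\rm KKT}$.

Boundedness of $\pi$ gives $s\lesssim x^\kappa$ for near leaves, and the same bound is immediate for far leaves. Hence $\frac d{dt}x^{1-\kappa}\le C$, which proves (5). ∎

## B Proof of Theorem 2

We use the Łojasiewicz inequality [19]: if $\Lambda$ is real analytic near $z_0$, then $|\Lambda-\Lambda(z_0)|^\theta\le C|\nabla\Lambda|$ near $z_0$ for some $\theta\in(\frac12,1)$.

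The exponent assumption says that $\alpha>\frac12$. Choose an integer $j$ with $\alpha(1-1/j)\ge\frac12$, and define the analytic function
$$\Lambda(q,\zeta)=\Phi(q)-\sum_i\zeta_i^{\,j}h_i(q).$$
Evaluate it along $q(t)$ and $\zeta_i(t)=\mu_i(t)^{1/j}$. Then $\Lambda=\Phi-\Gamma\to V_\infty$ and $\nabla_q\Lambda=r$, while
$$|\partial_{\zeta_i}\Lambda|=j\mu_i^{1-1/j}x_i\lesssim\Gamma^{1-1/j}.$$
Lemma 3 therefore gives $|\nabla\Lambda|\lesssim H^{1/2}$.

The limit set of $(q,\zeta)$ is compact, and $\Lambda=V_\infty$ on it. Cover it by finitely many Łojasiewicz neighborhoods and take the largest exponent $\theta$. For large $t$, we get $|\Lambda-V_\infty|\lesssim H^{1/(2\theta)}$.

Put $\sigma=\min\{\alpha,1/(2\theta)\}\in(\frac12,1)$ and, for small $\varepsilon>0$,
$$E=V-V_\infty+\varepsilon D=K+\Gamma+(\Lambda-V_\infty)+\varepsilon D.$$
For large $t$,
$$0<E\lesssim H^\sigma,\qquad \dot E\le-(c-\varepsilon)K-\tfrac{\varepsilon\delta}2D\le-c'H.$$
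It follows that
$$-\tfrac d{dt}E^{1-1/(2\sigma)}\gtrsim HE^{-1/(2\sigma)}\gtrsim H^{1/2}\gtrsim|v|.$$
Hence $\int_t^\infty|v|\lesssim E(t)^{1-1/(2\sigma)}$. The path has finite length, and its limit is a KKT point by Theorem 1.

Finally, $\dot E\le-cE^{1/\sigma}$ gives $E=O(t^{-\sigma/(1-\sigma)})$. The rate follows with $\varrho=(2\sigma-1)/(2-2\sigma)$. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Asymptotics

At a regular KKT point the multipliers are unique, so $\mu(t)\to\mu^*$. The equation for $\nu_i$ can be written as
$$\dot\nu_i=-\gamma_i\nu_i+(\gamma_i-\delta)\mu_i/\delta.$$
Thus $\nu_i\to(\gamma_i^*-\delta)\mu_i^*/(\delta\gamma_i^*)$, and $\pi_i\to\mu_i^*/\gamma_i^*$. Consequently $\beta wus=\beta(us/P)\pi\to\mu^*$ for each leaf.

For active $i$ this limit is positive, so eventually $\dot x_i<0$. The variable $z_i=-\dot x_ix_i^{-\kappa_i}$ then satisfies
$$z_i\to z_i^*:=\Big(\frac{\mu_i^*}{\beta_i\hat w_i(0)\hat u_i(0)}\Big)^{1/(p_i-1)}>0. \tag{12}$$
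Since $\frac d{dt}x_i^{1-\kappa_i}=(\kappa_i-1)z_i$, part 1 follows.

### C.2 Saddle Avoidance

We use the center-stable manifold theorem [21, Theorem III.7], applied to a time-one map, in the following form. Suppose the linearization of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part. Then there are a neighborhood $U$ of the equilibrium and a $C^1$ disc of positive codimension that contains every point whose forward orbit stays in $U$.

**Local coordinates.** Let $q^*$ be a strict saddle with active set $I$, possibly empty. Take $C^3$ coordinates $(x,y)$ centered at $q^*$, with $x=(h_i)_{i\in I}$. Group the inactive barrier leaves with the ordinary leaves. Multiplying (4) by the transposed Jacobian of the inverse chart gives
$$\tilde M\begin{pmatrix}\ddot x\\ \ddot y\end{pmatrix}+\tilde f+\begin{pmatrix}(\varphi_i)_{i\in I}\\0\end{pmatrix}=0,\qquad \tilde f=\nabla\Phi+\tilde B\begin{pmatrix}\dot x\\ \dot y\end{pmatrix}+O(|v|^2). \tag{13}$$
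The functions $\tilde M,\tilde f$ are $C^1$ across $x=0$. At $(q^*,0)$, both $\tilde M$ and $\tilde B$ are symmetric positive definite. At $q^*$ we have $\partial_{x_i}\Phi=\mu_i^*$ and $\nabla_y\Phi=0$, and $\nabla_y^2\Phi$ represents the reduced Hessian.

**Removing the singularity.** Choose $\ell>1$ with $\ell(\kappa_i-1)>1$ for all $i\in I$, and substitute
$$x_i=|\rho_i|^\ell,\qquad \dot x_i=-z_ix_i^{\kappa_i}.$$
For $\rho_i,z_i>0$, omitting indices, we find
$$\dot\rho=-\ell^{-1}z\rho\,x^{\kappa-1},\qquad \ddot x=x^\kappa(-\dot z+\kappa z^2x^{\kappa-1}),$$
$$\varphi=-\hat w\hat nz^{p-2}\dot z-\beta\hat w\hat uz^{p-1}+x^{\kappa-1}z^p\big(\kappa\hat w\hat n+\tfrac12(x\hat w'-a\hat w)\hat u\big).$$
All coefficients extend as $C^1$ functions across $\rho=0$. Equation (13) is now a linear system for $(\dot z,\ddot y)$. At $\rho=0$ its matrix is
$$\begin{pmatrix}-\operatorname{diag}(\hat w_i\hat n_iz_i^{p_i-2})&\tilde M_{xy}\\0&\tilde M_{yy}\end{pmatrix},$$
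which is invertible. We obtain a $C^1$ vector field in $(\rho,z,y,\dot y)$ near $e^*=(0,z^*,0,0)$. By (12), $e^*$ is an equilibrium.

**Instability.** The set $\{\rho=0\}$ is invariant. On it, $y$ obeys an equation independent of $z$, whose linearization is
$$\tilde M_{yy}\ddot y+\tilde B_{yy}\dot y+\nabla_y^2\Phi\,y=0.$$
The symmetric matrix $\omega^2\tilde M_{yy}+\omega\tilde B_{yy}+\nabla_y^2\Phi$ has a negative eigenvalue at $\omega=0$ and is positive definite for large $\omega$. It is therefore singular for some $\omega>0$. This $\omega$ is an eigenvalue of the full linearization at $e^*$, so the center-stable theorem supplies $U$ and a disc.

**Null sets.** The map from $(\rho,z,y,\dot y)$ to $(q,v)$ is $C^1$, so the disc has a null image $N\subset\mathbb R^{2d}$.

Let $q'$ be a KKT point sufficiently close to $q^*$. Its active set is contained in $I$. Linear independence forces its multipliers to be close to $\mu^*$, so $q'$ is regular with active set $I$. By (12), a solution converging to $q'$ converges in the new variables to a point in the interior of $U$. Its state thus lies in $N$ at all large integer times.

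The integer-time flow maps of (4) are $C^1$ diffeomorphisms onto their images, so the preimages of $N$ are null. Hence $q^*$ has a neighborhood such that only a null set of initial states converges to a point in it. Countably many such neighborhoods cover all strict saddles. This proves part 2.

### C.3 Local Minimality

As just shown, KKT points near a regular one have the same active set. They are therefore critical points of $\Phi(0,\cdot)$, so a nondegenerate KKT point is isolated. The limit set of $q(t)$ is connected and consists of KKT points. Under the hypothesis of part 3, it is a single point.

By part 2, for almost every initial state the reduced Hessian at this point is positive definite. Then $\Phi(0,\cdot)$ has a strict local minimum at $0$, and $\partial_{x_i}\Phi>0$ nearby for each active $i$. The point is thus a strict local minimizer on $\{x\ge0\}$. This completes the proof of Theorem 3. ∎

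*Proof of Corollary 1.* Disjointness of the balls gives (A3). Solving (1) yields the nondegenerate minimizer $q_g$ and the points
$$c_i+R_i\frac{c_i-q_g}{|c_i-q_g|},\qquad\text{with }\mu_i=R_i+|c_i-q_g|.$$
At the latter points, the reduced Hessian is $(1-\mu_i/R_i)I\prec0$ on a space of dimension $d-1\ge1$. Theorems 1 and 3 now apply. ∎

## D Proofs for the Counterexamples

### D.1 Proof of Proposition 1

Start with $0<x(0)<1$ and $\dot x(0)<0$. While $K\ge1$, the velocity cannot vanish, so $x$ decreases and $K=\frac12s^2+\frac12x^{-a}s^p$. One of the two terms is at least $\frac12$. Since $x<1$, this implies
$$s\ge x^{a/p}. \tag{14}$$

*Part 1.* Here $\dot K=(x+1)s-2K\ge-2K$. If $K(0)>e^2$, then (14) holds for $t\le1$ as long as the solution exists. Thus $\frac d{dt}x^{1-a/p}\le-(1-a/p)$. The velocity is bounded by the energy, so the solution continues until $x$ reaches zero. For small $x(0)$, this happens before time $1$.

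*Part 2.* Take $K(0)\in(\frac32,2)$. With barrier damping $x^\varepsilon g$,
$$-\dot K=(1-x)s+s^2+x^\varepsilon(s/x)^p.$$
With zero barrier damping the last term is absent, and the following bounds hold with $\varepsilon=1$. While $K\ge1$, we have $K<2$, $x\le s\le2$ and $(s/x)^p\le4$. Hence $-\dot K\le(3+4x^{\varepsilon-1})s$, and
$$K(0)-K(t)\le3x(0)+4x(0)^\varepsilon/\varepsilon.$$
For small $x(0)$, the right side is less than $\frac12$. Then $K>1$ throughout, and $x\le-\dot x\le4^{1/p}x$. The solution is global and tends to $0$. Since $\Phi'(0)=-1$, this is not a KKT point. ∎

### D.2 Proof of Proposition 2

We prescribe an oscillating curve and fit a potential to it. Flat potentials with nonconvergent gradient curves are classical [24]. A correction linear in the deviation from an oscillating curve is also used in [16].

For $t\ge e^4$, define $q(t)=(x,y,\sigma)$ by
$$y=\cos(\log^2t),\qquad \sigma=\frac1{\log t},\qquad x=\big((a-1)z\big)^{-1/(a-1)},\qquad z=t+2\int_{e^4}^ty\,d\tau.$$
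Integration by parts gives $|\int_{e^4}^ty\,d\tau|\le t/\log t$, so $|z-t|\le t/2$. Also $x^{-a}\dot x=-\dot z=-(1+2y)$.

The equation of motion is
$$\ddot q+\dot q+\big(x^{-a}\ddot x-\tfrac a2x^{-a-1}\dot x^2+x^{-a}\dot x\big)e_1+\nabla\Phi=0.$$
For $\Phi=q_1(1+2q_2)+\Psi$, the curve solves it exactly when
$$\nabla\Psi(q(t))=R:=-\ddot q-\dot q+\big(\ddot z-\tfrac a2x^{a-1}\dot z^2\big)e_1-2xe_2.$$

Say that $f$ has *order $b$* if, for each $j\ge0$, $(t\frac d{dt})^jf=O(t^b\log^mt)$ for some $m$. The functions $y$, $\sigma$ and $\dot z$ have order $0$. Since $z\asymp t$, each power $z^b$ has order $b$. Differentiation lowers the order by one. Therefore $R$ has order $-1/(a-1)<0$.

Now use $\sigma$ as the parameter, so that $t=e^{1/\sigma}$ and $\frac d{d\sigma}=-\sigma^{-2}t\frac d{dt}$. As $\sigma\downarrow0$, $R$ and all its derivatives vanish faster than any power of $\sigma$. Each derivative of $q$ grows at most like a power of $1/\sigma$. For $b\in\mathbb R^3$ with $0<b_3<\frac14$, put
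$$\Psi(b)=\int_0^{b_3}R(\sigma)\cdot q'(\sigma)\,d\sigma+R(b_3)\cdot\big(b-q(b_3)\big),$$
and put $\Psi(b)=0$ for $b_3\le0$. By the preceding bounds, $\Psi$ is $C^\infty$ on $\{b_3<\frac14\}$, and all its derivatives vanish on $\{b_3=0\}$. Differentiation shows that $\nabla\Psi=R$ along the curve.

For $t\ge e^5$, the curve lies in a compact subset of $\{b_3<\frac14\}$. Using a cutoff, we keep $\Phi$ unchanged near this set and extend it smoothly to equal $|q|^2$ far away. The curve is then a bounded solution with $x>0$, and it accumulates at $(0,-1,0)$. There $\nabla\Phi=-e_1=-\nabla h$, so (1) fails. ∎
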